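\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CL}{\mathrm{CL}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\CERESs}{\ensuremath{\mathrm{CERES}_s}}
\newcommand{\seq}{\vdash}
\newcommand{\impl}{\supset}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\ev}[1]{{\downarrow_{#1}}}
\newcommand{\win}[2]{\Rightarrow^{#1}_{#2}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\tm}{\mathit{tm}}
\newcommand{\at}{\mathit{at}}

\title{Tight Bounds for CERES on First-Order Schemata}
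\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The method \CERESs\ of Dunchev, Leitsch, Rukhaia and Weller turns a proof
schema, together with a refutation schema of its characteristic clause set,
into a sequence of proofs with atomic cuts. The refutation schema has to be
supplied, and the bound on the output depends on it. We remove both
restrictions for skolemized proof schemata whose instances are \LK-proofs
and whose numeric sort is generated by zero and successor. Our resolution
schemata may use numeric and $\lambda$-term arguments and pseudo-resolvents.

We show that a refutation schema can always be computed from the proof
schema, and that it can be chosen so that each instance prunes to a shortest
ground refutation. If an instance of the proof schema has length $N$ and its
cut formulas, prenex or not, are in $\Sigma_d\cup\Pi_d$ with $d\geq1$, the
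resulting proof with atomic cuts has length at most $7N\cdot 2_d(2N)$, where
$2_d$ is a tower of $d$ exponentials. For each $d$ this is optimal up to a
constant factor at the top of the tower, among all methods of
cut-elimination. For skolemized end-sequents and tree-like proofs we also
show that removing the atomic cuts as well raises the height to exactly
$d+1$.

\smallskip
\noindent\textbf{Keywords:} Cut-elimination, schemata, resolution, proof length.
\end{abstract}

\section{Introduction}

Gentzen's Hauptsatz~\cite{Gentzen} allows one to remove the lemmas from a
first-order proof, at a cost which is non-elementary in
general~\cite{Statman,Orevkov}. The method CERES of Baaz and
Leitsch~\cite{BL00} concentrates this cost in one task. It associates with a
proof $\varphi$ an unsatisfiable clause set $\CL(\varphi)$, and it expands
any resolution refutation of this set to a proof with atomic cuts only, an
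\emph{atomic cut normal form} (ACNF).

Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} carried the method over to
\emph{proof schemata}, which describe an inductive argument as a recursively
defined sequence $\Psi\ev0,\Psi\ev1,\ldots$ of proofs. Their main
result~\cite[Theorem~8.1]{DLRW} starts from a refutation schema $\varrho$ of
$\CL(\Psi)$. It gives for every $\alpha$ an ACNF of size polynomial in
$|\varrho\ev\alpha|\cdot|\PR(\Psi)\ev\alpha|$, where $\PR(\Psi)$ is the set
of proof projections. The theorem does not say whether $\varrho$ exists, how
to find it, or how large its instances have to be.

Later work has added Herbrand systems, several parameters and stronger forms
of recursion~\cite{LPW,CLL,LL,LLM}. The refutation is still constructed by
hand or sought by an incomplete procedure. Cerna and Leitsch~\cite{CL16}
report a refutation which they could not express in the schematic calculus,
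and Condoluci~\cite{Condoluci} proves that certain restricted resolution
schemata are insufficient already in the propositional case. A different
approach describes Herbrand disjunctions, rather than proofs, by higher-order
recursion schemes~\cite{AHL,AEL}.

As for size, the cost of cut-elimination is a tower of exponentials whose
height is governed by the quantifier alternations in the cut formulas. Work
of Zhang~\cite{Zhang}, Gerhardy~\cite{Gerhardy} and
Buss~\cite{Buss12,Buss15} determines this height up to an additive constant.
Such upper bounds transfer to CERES by the simulation of reductive
cut-elimination in~\cite{BL06}, which costs a further exponential.

We answer the three questions above and determine the exact height. Let
$2_0(x)=x$ and $2_{i+1}(x)=2^{2_i(x)}$. The central result is that, for a
regular skolemized proof $\varphi$ of length $N$ with cuts in
$\Sigma_d\cup\Pi_d$, $d\geq1$, the set $\CL(\varphi)$ has a ground refutation
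of depth at most $2_{d-1}(2N)$. This bound does not depend on the size of the
cut formulas. From it we obtain a form of the theorem of~\cite{DLRW} in which
the refutation schema is computed from $\Psi$, its pruned instances are as
short as possible, and the ACNF has length at most $7N\cdot2_d(2N)$
(Theorem~\ref{thm:main}). A lower bound of the same height holds for all
proofs with atomic cuts. So in the worst case CERES loses no exponential
against any other method. For tree-like cut-free proofs the exact height is
$d+1$ (Theorem~\ref{thm:cutfree}).

The schematic results concern the \emph{standard} proof schemata of
Definition~\ref{def:standard}, which are skolemized and evaluate to
\LK-proofs. They use resolution schemata with numeric and $\lambda$-term
arguments and with pseudo-resolvents (Definition~\ref{def:rschema}). The
bounds for single proofs do not depend on these conventions. We bound the
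output of the method and make no claim about its running time.

Several ingredients have known origins. We read proofs as strategies in a
Prover--Adversary game, following Pudl\'ak and Buss~\cite{PB}.
Lemma~\ref{lem:question} is a form of Tait's reduction lemma~\cite{Tait},
expressed by backtracking as in Coquand's semantics~\cite{Coquand}. The lower
bound uses the iteration technique of Statman and Orevkov. Its propositional
core is a variant, with clauses of bounded width, of the known separations of
tableaux from tree resolution (see~\cite{APU}).

The paper is organized as follows. Sections~\ref{sec:notation}
and~\ref{sec:ceres} fix the notation and recall CERES.
Section~\ref{sec:lower} presents the schemata which give the lower bounds,
and Section~\ref{sec:upper} constructs short refutations.
Section~\ref{sec:schemata} represents sequences of refutations by resolution
schemata. The main theorem is proved in Section~\ref{sec:main}.

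\section{Notations and Definitions}\label{sec:notation}

We use the version of \LK\ in~\cite{DLRW}. Sequents are pairs of multisets,
the axioms are $A\seq A$ for atomic $A$, binary rules join the contexts of
their premises, and weakening and contraction are explicit. We write
$S\circ S'$ for the componentwise multiset union of two sequents. Proofs are
trees, unless we say that subproofs are shared. The \emph{length}
$l(\varphi)$ is the number of nodes of $\varphi$. The \emph{size} $|\cdot|$
of any syntactic object is its number of symbols. A proof of length $N$ has
at most $2N$ formulas in its end-sequent.

A sequent is \emph{skolemized} if it has no strong quantifiers. A proof is
\emph{regular} if each eigenvariable belongs to one inference and occurs only
above it. Every sort is assumed to contain a constant.

When classifying formulas we identify them with their negation normal forms.
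Thus $A\impl B$ is $\neg A\lor B$, and $\neg\neg A$ is $A$.

\begin{definition}[alternation classes]
$\Sigma_0=\Pi_0$ is the set of literals. $\Sigma_{j+1}$ is the closure of
$\Pi_j$ under $\land,\lor,\exists$, and $\Pi_{j+1}$ is the closure of
$\Sigma_j$ under $\land,\lor,\forall$. The \emph{rank} $\rk(A)$ is the least
$j$ with $A\in\Sigma_j$.
\end{definition}

These classes are closed under subformulas and substitution, negation
exchanges $\Sigma_j$ and $\Pi_j$, and
$\Sigma_j\cup\Pi_j\subseteq\Sigma_{j+1}\cap\Pi_{j+1}$. A formula
$\exists x\,A$ in $\Pi_j$ belongs to $\Sigma_{j-1}$.

The schematic language of~\cite{DLRW} has a sort $\omega$ of numbers and a
sort $\iota$ of individuals. Besides uninterpreted symbols it has
\emph{defined} function and predicate symbols, given by primitive recursive
rewrite rules on their first argument. In particular every primitive
recursive function is available on $\omega$. A \emph{proof schema} $\Psi$
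consists of proof symbols $\psi_1,\ldots,\psi_m$, each with one proof for the
argument $0$ and one for $k+1$. These proofs may rewrite defined symbols.
Their leaves may be links to symbols of larger index and, in the proof for
$\psi_i(k+1,\ldots)$, links to $\psi_i(k,\ldots)$. The end-sequent $S(n)$ of
$\Psi$ is that of $\psi_1$. The instance $\Psi\ev\alpha$ results from
$\psi_1(\alpha)$ by unfolding the links and normalizing; its end-sequent is
written $S(\alpha)$.

\begin{definition}[standard schema]\label{def:standard}
A proof schema is \emph{standard} if
\begin{itemize}
\item every instance is an \LK-proof without defined symbols,
\item every $S(\alpha)$ is closed and skolemized, and
\item $0$ and the successor are the only non-defined function symbols with
values in $\omega$.
\end{itemize}
\end{definition}

As in~\cite{DLRW} we work with regular instances, renaming eigenvariables
during evaluation if necessary. Defined symbols and links unfold by primitive
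recursion with substitution in the parameters, and the primitive recursive
functions are closed under this scheme~\cite{Peter}. Hence
$\alpha\mapsto\Psi\ev\alpha$ is primitive recursive, and a definition of this
function can be computed from $\Psi$.

\section{The CERES Method and Ground Refutations}\label{sec:ceres}

In this section $\varphi$ is a regular proof of length $N$ of a closed
skolemized sequent $S$. A formula occurrence is a \emph{cut-ancestor} if it is
an ancestor of a cut formula, or a cut formula itself. Since $S$ is
skolemized, all inferences with eigenvariables act on cut-ancestors.

\begin{definition}[characteristic clause set~\cite{BL00}]
We assign a clause set $\CL_\nu$ to each node $\nu$ of $\varphi$.
\begin{itemize}
\item At an axiom, the only clause is the subsequent of cut-ancestors.
\item A unary inference leaves the set unchanged.
\item A binary inference on cut-ancestors, with premises $\nu_1,\nu_2$, gives
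$\CL_{\nu_1}\cup\CL_{\nu_2}$.
\item Any other binary inference is called a \emph{product inference} and
gives $\{C_1\circ C_2\mid C_1\in\CL_{\nu_1},\,C_2\in\CL_{\nu_2}\}$.
\end{itemize}
$\CL(\varphi)$ is the set at the root.
\end{definition}

For $C\in\CL(\varphi)$ the \emph{projection} $\varphi(C)$ is a cut-free proof
of $S\circ C$, built by the same recursion. Axioms are kept, inferences on
cut-ancestors are omitted, and all other inferences are applied. At a union
one keeps the premise from which the clause comes, and adds the end-sequent
ancestors of the other premise by weakening. If the discarded subproof has
length $N'$, this takes at most $2N'$ weakenings. So $l(\varphi(C))\leq2N$.
Each sequent of $\varphi(C)$ consists of a part of a sequent of $\varphi$ and
a part of $C$, whence $|\varphi(C)|=O(|\varphi|^2)$. A projection has no
eigenvariables, and each atom of $C$ is carried unchanged from an axiom to
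the end-sequent. The set of projections is $\PR(\varphi)$.

By~\cite[Section~8]{DLRW} both constructions commute with evaluation. We
therefore identify $\CL(\Psi)\ev\alpha$ with $\CL(\Psi\ev\alpha)$ and
$\PR(\Psi)\ev\alpha$ with $\PR(\Psi\ev\alpha)$.

\begin{definition}[ground refutation]
A \emph{ground deduction} from a clause set $\Ccal$ is either a ground
instance $C$ of a clause in $\Ccal$, with $\ES(C)=C$, or a term
$r(\gamma_1;\gamma_2;P)$, where $\gamma_1,\gamma_2$ are ground deductions and
the \emph{pivot} $P$ is a ground atom. If
$\ES(\gamma_i)=(\Gamma_i\seq\Delta_i)$, then
\[
\ES(r(\gamma_1;\gamma_2;P))=
(\Gamma_1,\Gamma_2\setminus P\seq\Delta_1\setminus P,\Delta_2),
\]
where all occurrences of $P$ are removed. We allow $P$ to be missing from
$\Delta_1$ or $\Gamma_2$, and then speak of a \emph{pseudo-resolvent}. A
\emph{ground refutation} is a ground deduction $\gamma$ with empty
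$\ES(\gamma)$.
\end{definition}

At a node with pivot $P$, label the left edge by $\neg P$ and the right edge
by $P$. A set of literals \emph{falsifies} a clause if it contains all atoms
of the antecedent and the negations of all atoms of the succedent.

\begin{proposition}\label{prop:tree}
A ground deduction is a refutation iff each leaf is falsified by the literals
on its branch.
\end{proposition}
\begin{proof}
An atom $P$ in the succedent of a leaf disappears on the way to the root iff
the branch has an edge labelled $\neg P$. The antecedent is symmetric.
\end{proof}

A pseudo-resolvent does not correspond to a cut, so we remove such steps
before building a proof.

\begin{definition}[pruning]
For a leaf put $C^*=C$. For $\gamma=r(\gamma_1;\gamma_2;P)$ put
$\gamma^*=\gamma_1^*$ if $\gamma_1^*=\gamma_2^*$ or if $P$ is not in the
succedent of $\ES(\gamma_1^*)$. Otherwise put $\gamma^*=\gamma_2^*$ if $P$ is
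not in the antecedent of $\ES(\gamma_2^*)$. In the remaining case put
$\gamma^*=r(\gamma_1^*;\gamma_2^*;P)$.
\end{definition}

By induction, each atom of $\ES(\gamma^*)$ occurs on the same side of
$\ES(\gamma)$. Thus pruning preserves refutations. It increases neither the
depth, nor the size, nor the number of leaves. The next proposition is the
usual last step of CERES~\cite{BL00}, with an explicit count.

\begin{proposition}\label{prop:acnf}
Let $\gamma$ be a ground refutation of $\CL(\varphi)$ such that $\gamma^*$
has $L$ leaves. Then $S$ has a ground ACNF $\pi$ with $l(\pi)\leq7NL$ and
with $|\pi|$ polynomial in $|\gamma^*|\cdot\min(|\varphi|,|\PR(\varphi)|)$.
\end{proposition}
\begin{proof}
Replace each leaf $C\tau$ of $\gamma^*$ by $\varphi(C)\tau$, where $\tau$
sends the variables outside $C$ to constants. Replace each resolution step by
contractions and an atomic cut, and finally contract the copies of $S$. The
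projections have at most $2NL$ nodes, and there are $L-1$ cuts. Each new
contraction removes one of the at most $4NL$ formula occurrences in the
end-sequents of the projections. This gives the bound on $l(\pi)$.

Let $p$ be the largest size of a projection, so $p\leq|\PR(\varphi)|$ and
$p=O(|\varphi|^2)$. An instantiated projection has size at most
$p|\gamma^*|$. Below the projections there are at most $L+Lp$ sequents, each
of size $O(Lp|\gamma^*|)$. Since $L\leq|\gamma^*|$, the bound on $|\pi|$
follows.
\end{proof}

\section{Schemata and Quantifier Alternation}\label{sec:lower}

We first show how long the output of any method may have to be. Fix
$d\geq1$. We construct a schema $\Psi_d$ which expresses that a clause
follows from the clauses obtained by splitting it $2_{d-1}(n)$ times.

Let $P$ be a unary predicate symbol. For a quadruple
$a=(a_1,a_2,a_3,a_4)$ of terms put
\[
\Cl(a)=\neg P(a_1)\lor\neg P(a_2)\lor P(a_3)\lor P(a_4).
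\]
With function symbols $g,h,h'$ of arity four, the \emph{children} of $a$ are
\begin{align*}
a^1&=(a_1,a_2,a_3,h(a)), & a^2&=(h(a),h(a),a_4,g(a)),\\
a^3&=(a_1,g(a),h'(a),h'(a)), & a^4&=(h'(a),a_2,a_3,a_4).
\end{align*}
We call $\{a^1,a^2\}$ and $\{a^3,a^4\}$ the \emph{halves} of $a$. The clauses
of the first half resolve on $P(h(a))$ to $\Cl(a)\lor P(g(a))$. Those of the
second resolve on $P(h'(a))$ to $\Cl(a)\lor\neg P(g(a))$. So the four clauses
together imply $\Cl(a)$. Let $e=(e_+,e_+,e_-,e_-)$ for constants $e_+,e_-$.
Put $F_0=\{e\}$, and let $F_{i+1}$ be the set of children of members of
$F_i$.

\begin{lemma}\label{lem:select}
For each $i$ there is a strategy with the following property. When fewer than
$2^i$ members $a$ of $F_i$ are presented one after another, it answers each
with a literal of $\Cl(a)$, and the answers together with $P(e_+)$ and
$\neg P(e_-)$ contain no complementary pair.
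\end{lemma}
\begin{proof}
For $i=0$ nothing is presented. Suppose we have a strategy for $F_i$. The
deepest component of each $a\in F_i$ has depth exactly $i$. Hence the terms
$g(a),h(a),h'(a)$ for $a\in F_i$ are pairwise distinct, and they differ from
$e_\pm$ and from all components of members of $F_i$. In particular each
member of $F_{i+1}$ lies in a unique half of a unique $a\in F_i$.

When a half of $a$ is touched for the first time, fix a literal $\ell$ of its
resolvent as follows. If the other half of $a$ is still untouched, take the
literal with atom $P(g(a))$. Otherwise present $a$ to the strategy for $F_i$
and take its answer. Choose a member of the half whose clause contains
$\ell$. This member is answered with $\ell$ whenever it is presented. The
other member is answered with its literal on $P(h(a))$ or $P(h'(a))$.

Each of the atoms $P(g(a)),P(h(a)),P(h'(a))$ receives at most one sign. A
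quadruple is passed to the strategy for $F_i$ only after both its halves have
been touched. So fewer than $2^{i+1}$ presentations cause fewer than $2^i$
presentations to that strategy, and its answers are consistent too.
\end{proof}

To count the levels we use a binary function symbol for application, written
as juxtaposition and associated to the left. Let $c_0,c_1,T$ be distinct
constants, and put $c_j=T$ for $j\geq2$. Let $K$ be a predicate symbol of
arity five. The set $\Gamma$ consists of $P(e_+)$, $\neg P(e_-)$, $K(c_0,e)$
and the universal closures of
\begin{align*}
K(z,a)&\impl K(c_1z,a^i) && (1\leq i\leq4),\\
K(u(uy)z_1\cdots z_m,a)&\impl K(Tuyz_1\cdots z_m,a) && (0\leq m\leq d-2),
\end{align*}
where $a$ is a quadruple of variables. Put
\[
E(z,a)=\neg K(z,a)\lor\Cl(a),\qquad
H(z)=\forall a\,(E(z,a)\lor E(z,a)).
\]
The repeated disjunct forces a cut-free proof to branch whenever it uses an
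instance of $H$. Define $\hat c$ by $\hat c(0)\to c_{d-1}$ and
$\hat c(k+1)\to c_d\,\hat c(k)$. Let $w(n)=\hat c(n)\,c_{d-2}\cdots c_0$,
which is just $\hat c(n)$ if $d=1$. The sequent $S_d(n)$ is
\[
\Gamma,\ H(w(n))\seq{}.
\]

\begin{proposition}\label{prop:example}
There is a standard proof schema $\Psi_d$ with end-sequent $S_d(n)$ whose
cuts are in $\Sigma_d\cup\Pi_d$ and for which
$l(\Psi_d\ev\alpha)=O(\alpha+1)$, with a constant depending on $d$.
\end{proposition}
\begin{proof}
Define
\[
A_0(z)=\exists a\,(K(z,a)\land\neg\Cl(a)),\qquad
A_{j+1}(u)=\forall y\,(A_j(y)\impl A_j(uy)).
\]
Then $A_0\in\Sigma_1$, and $A_j\in\Pi_{j+1}$ for $j\geq1$.

We check that $\Gamma$ implies $A_j(c_j)$ for $j\leq d$. For $j=0$ the
witness is $e$. For $j=1$ use that, if $\Cl(a)$ is false, so is some
$\Cl(a^i)$. For $j=m+2$, the assumptions $A_{m+1}(u)$ and $A_m(y)$ give
$A_m(u(uy))$. Now $A_m(v)$ says that $A_0(vz_1\cdots z_m)$ holds whenever
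$A_{m-1}(z_1),\ldots,A_0(z_m)$ hold. So the last group of axioms gives
$A_m(Tuy)$, as required.

It follows that the sequents
\begin{gather*}
\Gamma\seq A_{d-1}(c_{d-1}),\qquad
\Gamma,A_{d-1}(u)\seq A_{d-1}(c_du),\\
\Gamma,A_{d-1}(u),H(uc_{d-2}\cdots c_0)\seq{}
\end{gather*}
are valid. Fix cut-free proofs of them. The symbol $\psi_2$ has end-sequent
$\Gamma\seq A_{d-1}(\hat c(n))$. Its base case is the first proof. Its step
case cuts the link $\psi_2(k)$ against the second proof with $u=\hat c(k)$.
The symbol $\psi_1$ cuts a link to $\psi_2$ against the corresponding
instance of the third proof. We contract $\Gamma$ after each cut and rewrite
$\hat c$ where needed. Each step of the recursion adds a fixed number of
inferences.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\geq1$ and $\alpha\in\nats$.
\begin{enumerate}
\item Every proof of $S_d(\alpha)$ with quantifier-free cuts has length at
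least $2_d(\alpha)$, even if subproofs are shared.
\item Every tree-like cut-free proof of $S_d(\alpha)$ has length at least
$2_{d+1}(\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\beta=2_{d-1}(\alpha)$ and $w=w(\alpha)$. Write $u^{[k]}(v)$ for
$u(u(\cdots(uv)))$ with $k$ occurrences of $u$. The rewrite rule
$Tuy\to u(uy)$ is orthogonal, hence confluent. By induction on $k$ it
rewrites $(T^{[k]}(u))\,v$ to $u^{[2^k]}(v)$. Using this $d-1$ times, we see
that $w$ has normal form $c_1^{[\beta]}(c_0)$.

For arbitrary terms, declare $K(z,a)$ true iff for some $i$ the term $z$
rewrites to $c_1^{[i]}(c_0)$ and $a\in F_i$. Then all instances of the axioms
on $K$ are true, and $K(w,a)$ is true iff $a\in F_\beta$. Declare also
$P(e_+)$ true and $P(e_-)$ false. In the proofs under consideration,
quantified formulas occur only in antecedents, and they are partial instances
of the universal formulas of $S_d(\alpha)$.

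(1) Consider the $a\in F_\beta$ for which $E(w,a)\lor E(w,a)$ is the
auxiliary formula of a $\forall\colon l$ inference. Suppose there are fewer
than $2^\beta$ of them. Lemma~\ref{lem:select} then extends our valuation to
all atoms so that every quantifier-free auxiliary formula of a
$\forall\colon l$ inference is true. Count all quantified formulas as true.
The end-sequent is false, and each inference with a false conclusion has a
false premise. This leads to a false axiom, which is impossible. So there are
at least $2^\beta=2_d(\alpha)$ inferences.

(2) During a run of the strategy of Lemma~\ref{lem:select} for $F_\beta$, let
$v$ be the partial valuation given by the declarations above and the answers
so far. Extend $v$ to quantifier-free formulas by the strong Kleene tables.
Call a sequent \emph{open} if its succedent formulas are false under $v$, and
each antecedent formula is true under $v$, or quantified, or of the form
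$E(w,a)\lor E(w,a)$. The end-sequent is open at the start, and no axiom is
ever open.

We claim that a cut-free proof of a sequent which is open after
$q\leq2^\beta-1$ presentations has at least $2^{2^\beta-1-q}$ leaves. We use
induction on the proof, and may assume $q<2^\beta-1$. By inspection of the
rules, the last inference has an open premise unless it is $\lor\colon l$
with a principal formula $E(w,a)\lor E(w,a)$ that is not true under $v$. If
there is an open premise, the induction hypothesis applies to it. In the
exceptional case $a\in F_\beta$, and we present $a$. The answer makes
$E(w,a)$ true, so both premises are open after $q+1$ presentations. Adding
their numbers of leaves proves the claim.

A proof of $S_d(\alpha)$ thus has at least $2^{2^\beta-1}$ leaves, and the
number of its binary inferences is one less than the number of leaves. By (1)
it also has a unary inference. So its length is at least
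$2^{2^\beta}=2_{d+1}(\alpha)$.
\end{proof}

\section{Short Refutations of Characteristic Clause Sets}\label{sec:upper}

Let $\varphi$ again be a regular proof of length $N$ of a closed skolemized
sequent, and let its cuts be in $\Sigma_d\cup\Pi_d$ with $d\geq1$. By
Proposition~\ref{prop:tree}, a refutation is a way of finding a false clause
instance by asking for the truth values of atoms. We first find such an
instance with $2N$ questions of rank at most $d-1$. Then we lower the rank of
the questions one step at a time.

\subsection{The Game}

For a set $X$ of sentences and a number $b\geq1$, we write $X\Vdash_b A$ if
$A$ can be derived from members of $X$ by the rules
\[
\frac{B\quad C}{B\land C}\qquad
\frac{B}{B\lor C}\qquad
\frac{C}{B\lor C}\qquad
\frac{B(t)}{\exists x\,B(x)}\quad(t\text{ ground},\ |t|\leq b).
\]

\begin{definition}[position]
A \emph{position} is a pair $(X,b)$, where $X$ is a finite set of sentences,
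called \emph{claims}, and $b\geq1$ is the \emph{bound}. It is \emph{extended}
by $(X',b')$ if $X\subseteq X'$ and $b\leq b'$. It \emph{justifies} $A$ if
\[
X\cap\Pi_{\rk(A)-1}\Vdash_b A,
\]
where $\Pi_{-1}$ is read as $\Pi_0$. It is \emph{conflicting} if it justifies
some $A$ with $\neg A\in X$.
\end{definition}

\begin{definition}[game of rank $i$]
In each round the bound is first multiplied by $|\varphi|$. Then Prover
passes, or asks a sentence $A$ with $\rk(A)\leq i$. Adversary answers in one
of two ways.
\begin{itemize}
\item \emph{No}: the claim $\neg A$ is added.
\item \emph{Yes}: Adversary names a finite set $J\subseteq\Pi_{\rk(A)-1}$ and
a number $b'$ with $J\Vdash_{b'}A$. The members of $J$ become claims, and the
bound is raised to $b'$ if it is smaller. If $A$ is a literal, then $J=\{A\}$
and $b'=1$ are required.
\end{itemize}
A \emph{goal} is a set $\Gcal$ of positions which is closed under extension,
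and in which membership depends only on the literal claims and the bound. We
write $Q\win{t}{i}\Gcal$ if, starting from $Q$, Prover can force within $t$
rounds a position which is conflicting or belongs to $\Gcal$.
\end{definition}

The permitted moves do not depend on the position. Hence $Q\win{t}{i}\Gcal$
remains true when $Q$ is extended. The bound serves only to control the size
of the terms in the final refutation.

\begin{example}
The sentence $\exists x\,(P(x)\land\forall y\,R(x,y))$ has rank $2$.
Adversary may answer it by \emph{yes} with $J=\{P(c),\forall y\,R(c,y)\}$. If
Prover now asks $\neg R(c,f(c))$, a second \emph{yes} justifies
$\exists y\,\neg R(c,y)$ and produces a conflict. So Adversary has to concede
the claim $R(c,f(c))$.
\end{example}

Prover can simulate a question whose rank is too high by one. He assumes the
answer \emph{no} and retracts it if it is refuted. The price is that the
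costs of the two continuations are added.

\begin{lemma}\label{lem:question}
Let all claims of $Q$ be in $\Pi_{i+1}$, and let $\rk(A)\leq i+1$. Consider a
round from $Q$ in which $A$ is asked. Suppose that
$Q_{\mathrm{no}}\win{t}{i}\Gcal$ for the position after \emph{no}, and
$Q_{\mathrm{yes}}\win{t'}{i}\Gcal$ for every position after \emph{yes}. Then
$Q\win{1+t+t'}{i}\Gcal$.
\end{lemma}
\begin{proof}
If $\rk(A)\leq i$, Prover asks $A$. So let $\rk(A)=i+1$. Then
$\neg A\notin\Pi_i$, and in particular $\neg A$ is not a literal. Prover
passes and then follows his strategy for $Q_{\mathrm{no}}$. After at most $t$
further rounds he reaches a position $Q'=(X',b')$ such that
$Q''=(X'\cup\{\neg A\},b')$ is conflicting or in $\Gcal$. In the latter case
$Q'\in\Gcal$.

Otherwise $Q''$ justifies some $B$ and has the claim $\neg B$. All its claims
are in $\Pi_{i+1}$, so $\rk(B)\leq i+1$. The justification therefore uses
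only claims in $\Pi_i$, and these do not include $\neg A$. Thus $Q'$
justifies $B$. If $\neg B\in X'$, then $Q'$ is conflicting. If not, then
$B=A$, and $Q'$ extends the position $Q_{\mathrm{yes}}$ produced by the
answer $(X'\cap\Pi_i,b')$. Prover finishes in $t'$ more rounds.
\end{proof}

\begin{proposition}\label{prop:reduce}
If all claims of $Q$ are in $\Pi_{i+1}$ and $Q\win{t}{i+1}\Gcal$, then
$Q\win{2^t-1}{i}\Gcal$.
\end{proposition}
\begin{proof}
By induction on $t$. There is nothing to show if $Q$ is conflicting or in
$\Gcal$. Otherwise $t\geq1$. Each position after the first round has its
claims in $\Pi_{i+1}$, so it can be won in $2^{t-1}-1$ rounds of rank $i$. If
the first move is a pass, Prover passes. If it is a question,
Lemma~\ref{lem:question} gives the bound $1+2(2^{t-1}-1)=2^t-1$.
\end{proof}

\subsection{The Strategy of a Proof}

A proof gives a strategy in the game of rank $d$, in which Prover asks the
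cut formulas. Applying Proposition~\ref{prop:reduce} to it would cost one
exponential too many. We avoid this because the two answers to a question
lead into disjoint subproofs, so that adding their costs keeps the total
linear. Product inferences are additive as well.

For a node $\nu$, let $N_\nu$ be the length of the subproof ending in $\nu$,
and let $V_\nu$ be the set of eigenvariables of its inferences. The
\emph{assertions} of $\nu$ are the cut-ancestors in its antecedent and the
negations of the cut-ancestors in its succedent. Substitutions below map all
free variables of $\varphi$ to ground terms.

\begin{definition}[goal of a node]
For a substitution $\sigma$, the goal $\Gcal(\nu,\sigma)$ consists of the
positions $(X,b)$ for which there are $C\in\CL_\nu$ and $\tau$ such that
$\tau$ agrees with $\sigma$ outside $V_\nu$, all values of $\tau$ have size
at most $b$, and the literals in $X$ falsify $C\tau$.
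\end{definition}

\begin{proposition}\label{prop:walk}
Let $X\subseteq\Pi_d$, let all values of $\sigma$ have size at most $b$, and
let $X\Vdash_b B\sigma$ for every assertion $B$ of $\nu$. Then
\[
(X,b)\win{2N_\nu}{d-1}\Gcal(\nu,\sigma).
\]
\end{proposition}
\begin{proof}
We use induction on $N_\nu$. The hypotheses are preserved by rounds of rank
at most $d$. By Lemma~\ref{lem:question}, Prover may use questions of rank at
most $d$, provided that we charge one round for each question and add the
costs of the continuations after \emph{no} and after \emph{yes}. In each case
below there are at most two questions, and each premise is charged at most
once. This gives the bound $2N_\nu$. Note also that
$\Gcal(\nu',\sigma')\subseteq\Gcal(\nu,\sigma)$ if $\nu'$ is a premise of
$\nu$, the inference is not a product inference, and $\sigma'$ agrees with
$\sigma$ outside $V_\nu$.

\emph{Axiom.} The instantiated assertions are literals, so they belong to
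$X$. The position is in the goal, with $\tau=\sigma$.

\emph{Weakening, contraction, a negation rule, or a unary inference on
end-sequent ancestors.} Each assertion of the premise is an assertion of
$\nu$, and the induction hypothesis applies.

\emph{Product inference.} Prover plays the strategy for the first premise and
then, from the position reached, that for the second, both with $\sigma$.
Unless a conflict arises, he obtains falsified clauses $C_1\tau_1$ and
$C_2\tau_2$. By regularity, the eigenvariables of either subproof do not
occur in the other. Let $\tau$ agree with $\tau_1$ on $V_{\nu_1}$, with
$\tau_2$ on $V_{\nu_2}$, and with $\sigma$ elsewhere. Then
$(C_1\circ C_2)\tau=C_1\tau_1\circ C_2\tau_2$ is falsified.

\emph{Cut on $F$.} One of $F\sigma$ and $\neg F\sigma$ is in $\Sigma_d$, and
Prover asks it. After \emph{no} the hypotheses hold for one premise, and
after any \emph{yes} they hold for the other.

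\emph{Any other logical inference on cut-ancestors.} Let $B$ be the assertion
of the principal formula, instantiated by $\sigma$. It is a conjunction for
$\land\colon l$, $\lor\colon r$, ${\impl}\colon r$, and a disjunction for the
binary rules. It is existential for the rules with an eigenvariable, and
universal for $\forall\colon l$, $\exists\colon r$.

Suppose first that some derivation of $X\Vdash_b B$ ends with a rule. If $B$
is a conjunction, both conjuncts are derivable. If it is a disjunction, one
disjunct is derivable. In both cases the hypotheses hold for a premise. If
$B=\exists x\,B'(x)$, then $X\Vdash_b B'(t)$ for some $t$ with $|t|\leq b$.
Change $\sigma$ so that it maps the eigenvariable to $t$. That variable is in
$V_\nu$ and does not occur in the conclusion, so the induction hypothesis for
the premise gives the result.

Otherwise $B\in X$. Put $j=\rk(\neg B)$, so that $1\leq j\leq d$. A conflict
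arises as soon as $\neg B$ is derivable from the claims in $\Pi_{j-1}$. A
\emph{yes} to a question of rank at most $j$ makes that question derivable
from such claims. There are four cases.
\begin{itemize}
\item $B=B_1\land B_2$. Prover asks $\neg B_1$ and then $\neg B_2$. Either
\emph{yes} gives a conflict. After two answers \emph{no}, both conjuncts are
claims and he moves to the premise.
\item $B=B_1\lor B_2$. Prover asks $\neg B_1$. After \emph{no} he moves to
the first premise. After \emph{yes} he asks $\neg B_2$. Now \emph{no} takes
him to the second premise, and \emph{yes} gives a conflict.
\item $B=\forall x\,B'(x)$. Let $t$ be the term of the inference (a constant
if the quantifier is vacuous). Prover asks $\neg B'(t\sigma)$. Since
$|t\sigma|\leq|\varphi|\,b$, this term is within the new bound, and
\emph{yes} gives a conflict. After \emph{no} he moves to the premise.
\item $B=\exists x\,B'(x)$. As $B\in\Pi_j$, we have $\rk(B)\leq j-1$. Prover
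asks $B$. The answer \emph{no} adds $\neg B\in\Pi_{j-1}$ and gives a
conflict. The answer \emph{yes} provides a derivation of $B$ from a subset of
$\Pi_{j-1}$. By the minimality of $j$ we have $B\notin\Pi_{j-1}$, so this
derivation ends with a rule. Prover continues as in the preceding
paragraph.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:refutation}
Let $\varphi$ be a regular proof of length $N$ of a closed skolemized
sequent, with cuts in $\Sigma_d\cup\Pi_d$, where $d\geq1$. Put
$D=2_{d-1}(2N)$. Then $\CL(\varphi)$ has a ground refutation of depth at most
$D$, with at most $2_d(2N)$ leaves, and of size $|\varphi|^{O(D)}$. The
implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\nu$ be the root, let $\sigma$ map all variables to constants, and put
$\Gcal=\Gcal(\nu,\sigma)$. The root has no assertions, so
Proposition~\ref{prop:walk} gives $(\emptyset,1)\win{2N}{d-1}\Gcal$. Applying
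Proposition~\ref{prop:reduce} $d-1$ times gives
$(\emptyset,1)\win{D}{0}\Gcal$.

In the game of rank $0$ all questions and claims are literals, and the bound
after $t$ rounds is $|\varphi|^t$. Consider the plays in which Adversary
never contradicts an earlier answer. They contain no conflict, so they end in
$\Gcal$. Omitting passes and repeated questions, they form a binary tree of
depth at most $D$. Each branch falsifies a clause $C\tau$, where
$C\in\CL(\varphi)$ and the values of $\tau$ have size at most $|\varphi|^D$.
With these clauses at the leaves, the tree is a refutation by
Proposition~\ref{prop:tree}. After pruning, every pivot occurs in a leaf.
There are fewer than $2^{D+1}$ nodes, each with a label of size
$O(|\varphi|^{D+1})$.
\end{proof}

\section{Resolution Schemata}\label{sec:schemata}

It remains to describe the refutations for all instances by one finite
object.

\begin{definition}[resolution schema]\label{def:rschema}
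Let $\bar m$ be variables of sort $\omega$, and let $\bar x$ be variables of
type $\omega\to\iota$. The latter may also be arguments of defined symbols.
\emph{Clause schemata} are built by $\circ$ from clauses and from clause
symbols $c$ with rules
\[
c(0,\bar m,\bar x)\to C,\qquad
c(k+1,\bar m,\bar x)\to c(k,\bar m,\bar x)\circ C'
\]
for clauses $C,C'$. A \emph{resolution schema} $R$ has symbols
$\rho_1,\ldots,\rho_p$ with rules
\[
\rho_i(0,\bar m,\bar x)\to t_i,\qquad\rho_i(k+1,\bar m,\bar x)\to t_i'.
\]
The right-hand sides are built by $r$ from clause schemata, from calls of
$\rho_j$ with $j>i$ and, in $t_i'$, from calls $\rho_i(k,\ldots)$. An
argument of type $\omega\to\iota$ in a call may be a term $\lambda j.t$. The
list $\bar m$ is empty for $\rho_1$, and $R$ includes a substitution $\theta$
of $\lambda$-terms for its variables $\bar x$.

The instance $R\ev\alpha$ is the normal form of $\rho_1(\alpha,\bar x)\theta$
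under all rewrite rules and $\beta$-reduction. We call $R$ a \emph{refutation
schema} of $\CL(\Psi)$ if each $R\ev\alpha$ is a ground refutation of
$\CL(\Psi)\ev\alpha$.
\end{definition}

This is the format of~\cite[Section~7]{DLRW} with three conventions. First,
we have added the numeric arguments $\bar m$; for resolution symbols they
appear in~\cite[Definition~8]{CL16}. Second, the $\lambda$-terms used
in~\cite{DLRW} for $\theta$ are admitted in recursive calls too. Third,
deductions may contain pseudo-resolvents. Clause variables will not be
needed, and the recursion scheme for terms is unchanged.

That scheme does not directly define a function which maps the code of a term
to the term. We therefore build a table of terms in an argument of type
$\omega\to\iota$, much as arrays are used in program schemes~\cite{CG}.

\begin{proposition}\label{prop:schema}
Let $(\gamma_\alpha)_{\alpha\in\nats}$ be a primitive recursive sequence of
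ground refutations of clause sets $\Ccal_\alpha$, over a finite signature
whose ground terms of sort $\omega$ are the numerals. From a definition of
the sequence one can compute a resolution schema $R$ such that each
$R\ev\alpha$ is a ground refutation of $\Ccal_\alpha$ and
$(R\ev\alpha)^*=\gamma_\alpha^*$.
\end{proposition}
\begin{proof}
Fix a ground atom $P_0$. Replacing leaves $C$ repeatedly by $r(C;C;P_0)$,
extend $\gamma_\alpha$ to a complete binary tree $\delta_\alpha$ of the same
depth. It is a refutation by Proposition~\ref{prop:tree}, and
$\delta_\alpha^*=\gamma_\alpha^*$. We construct $R$ with
$R\ev\alpha=\delta_\alpha$.

Give the root the number $1$, and the children of node $v$ the numbers $2v$
and $2v+1$. Under a usual coding of ground terms and atoms, the following
functions are primitive recursive, and so are available as defined symbols:
\begin{itemize}
\item the depth $\mathit{dp}(n)$ and the size $\mathit{sz}(n)$ of $\delta_n$;
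\item the code $\mathit{piv}(n,v)$ of the pivot at node $v$;
\item the number $\mathit{len}^-(n,v)$ of antecedent atoms at leaf $v$ and
their codes $\mathit{lit}^-(k,n,v)$ for $k<\mathit{len}^-(n,v)$, and likewise
$\mathit{len}^+$ and $\mathit{lit}^+$ for the succedent;
\item the index $\mathit{hd}(j)$ of the head symbol of the expression with
code $j$, in a list of the $\iota$-valued function symbols or of the
predicate symbols;
\item $\mathit{arg}_i(j)$, which is the code of its $i$-th argument if that
has sort $\iota$, and the value of that argument if it is a numeral.
\end{itemize}

For a symbol $f$ write $f[j,x]$ for $f(u_1,\ldots,u_m)$, where $u_i$ is
$x(\mathit{arg}_i(j))$ in places of sort $\iota$ and $\mathit{arg}_i(j)$ in
places of sort $\omega$. If $f_0,\ldots,f_q$ are the $\iota$-valued function
symbols, including the constants, define
\begin{align*}
\tm_i(0,j,x)&\to f_i[j,x] && (i\leq q),\\
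\tm_i(k+1,j,x)&\to\tm_{i+1}(k,j,x) && (i<q),\\
\tm_q(k+1,j,x)&\to f_q[j,x],
\end{align*}
and abbreviate $\tm_0(\mathit{hd}(j),j,x)$ by $\tm(j,x)$. The same definition
with the predicate symbols gives an atom $\at(j,x)$. The clause symbols have
the rules $c^\pm(0,n,v,x)\to(\seq)$ and
\begin{align*}
c^-(k+1,n,v,x)&\to c^-(k,n,v,x)\circ(\at(\mathit{lit}^-(k,n,v),x)\seq{}),\\
c^+(k+1,n,v,x)&\to c^+(k,n,v,x)\circ({}\seq\at(\mathit{lit}^+(k,n,v),x)).
\end{align*}
The schema $R$ consists of $\theta=\{x\leftarrow\lambda j.c\}$, for a
constant $c$, and the rules
\begin{align*}
\rho_1(0,x)&\to\rho_2(\mathit{sz}(0),0,x),\\
\rho_1(k+1,x)&\to\rho_2(\mathit{sz}(k+1),k+1,x),\\
\rho_2(0,n,x)&\to\rho_3(\mathit{dp}(n),n,1,x),\\
\rho_2(k+1,n,x)&\to\rho_2(k,n,\lambda j.\tm(j,x)),\\
\rho_3(0,n,v,x)&\to
 c^-(\mathit{len}^-(n,v),n,v,x)\circ c^+(\mathit{len}^+(n,v),n,v,x),\\
\rho_3(k+1,n,v,x)&\to
 r\bigl(\rho_3(k,n,2v,x);\ \rho_3(k,n,2v+1,x);\\
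 &\qquad\quad\at(\mathit{piv}(n,v),x)\bigr).
\end{align*}

Put $x_0=\lambda j.c$ and $x_{i+1}=\lambda j.\tm(j,x_i)$. If $j$ is the code
of a term $t$ of sort $\iota$ with $|t|\leq i$, then $x_i(j)$ normalizes to
$t$. This follows by induction on $i$, since $x_{i+1}(j)$ rewrites to
$f[j,x_i]$ for the head symbol $f$ of $t$. Now $\rho_1(\alpha,x)\theta$
rewrites to $\rho_3(\mathit{dp}(\alpha),\alpha,1,x_{\mathit{sz}(\alpha)})$.
With this table, $\at$ decodes every atom of $\delta_\alpha$. By induction on
$k$, the term $\rho_3(k,\alpha,v,x_{\mathit{sz}(\alpha)})$ normalizes to the
subtree of $\delta_\alpha$ at $v$ whenever $v$ has height $k$. Hence
$R\ev\alpha=\delta_\alpha$.
\end{proof}

\section{The CERES Method with Shortest Refutations}\label{sec:main}

\subsection{ACNF Schema}

\begin{proposition}\label{prop:search}
Let $\Psi$ be a standard proof schema. There are two primitive recursive
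sequences of ground refutations of the sets $\CL(\Psi)\ev\alpha$: in the
first each member has the least possible number of leaves, and in the second
each member has the least possible size. Their definitions can be computed
from $\Psi$.
\end{proposition}
\begin{proof}
The proof $\varphi=\Psi\ev\alpha$, the set $\CL(\varphi)$ and the least
admissible $d$ are primitive recursive in $\alpha$. Hence so are the bounds
of Theorem~\ref{thm:refutation}. Being a ground refutation of a given finite
clause set is a primitive recursive relation, so bounded search finds a
refutation of least size.

For the number of leaves, run through the binary trees with at most $2_d(2N)$
leaves, in order of increasing number of leaves. For each tree, try all ways
to put clauses of $\CL(\varphi)$, renamed apart, at the leaves. Try also all
ways to assign each atom occurrence in a leaf to a node on its branch, at
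which the branch goes left for a succedent atom and right for an antecedent
atom. By Proposition~\ref{prop:tree}, the tree carries a ground refutation
iff, for one of these choices, a single substitution unifies the atoms
assigned to each node. Unification is primitive recursive. At the first
success, replace the remaining variables by constants, and give a fixed
ground pivot to any node with no assigned atom.
\end{proof}

Both phases of \CERESs\ can now be carried out mechanically.

\medskip\noindent
Phase 1 (given $\Psi$):
\begin{itemize}
\item take one of the two sequences of Proposition~\ref{prop:search};
\item compute its resolution schema $R$ by Proposition~\ref{prop:schema}.
\end{itemize}
Phase 2 (given $\alpha$):
\begin{itemize}
\item compute $R\ev\alpha$ and prune it;
\item insert the projections as in Proposition~\ref{prop:acnf}.
\end{itemize}

\begin{theorem}\label{thm:main}
From every standard proof schema $\Psi$ with end-sequent $S(n)$ one can
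compute refutation schemata $R_1,R_2$ of $\CL(\Psi)$, in the sense of
Definition~\ref{def:rschema}, with the following properties. Let
$\alpha\in\nats$, $\varphi=\Psi\ev\alpha$ and $N=l(\varphi)$, and let the
cuts of $\varphi$ be in $\Sigma_d\cup\Pi_d$ with $d\geq1$. Let $L$ be the
least number of leaves, and $M$ the least size, of a ground refutation of
$\CL(\varphi)$. Then Phase~2 turns $R_1,R_2$ into ground proofs $\pi_1,\pi_2$
of $S(\alpha)$ with at most atomic cuts, such that
\begin{enumerate}
\item $l(\pi_1)\leq 7N\cdot L\leq 7N\cdot2_d(2N)$;
\item $|\pi_2|$ is polynomial in
$M\cdot\min(|\varphi|,|\PR(\Psi)\ev\alpha|)$, and
$|\pi_2|\leq|\varphi|^{O(2_{d-1}(2N))}$.
\end{enumerate}
The polynomial and the implied constant are absolute. Conversely, for every
$d\geq1$ there is a standard schema with cuts in $\Sigma_d\cup\Pi_d$ and
$N=O(\alpha+1)$ for which every proof of $S(\alpha)$ with at most atomic cuts
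has length at least $2_d(\alpha)$.
\end{theorem}
\begin{proof}
Let $R_1,R_2$ be the schemata which Proposition~\ref{prop:schema} gives for
the two sequences of Proposition~\ref{prop:search}. Then $(R_1\ev\alpha)^*$
has at most $L$ leaves, and $(R_2\ev\alpha)^*$ has size at most $M$.
Proposition~\ref{prop:acnf} gives the bounds in terms of $L$ and $M$, and
Theorem~\ref{thm:refutation} bounds $L$ and $M$. The converse follows from
Proposition~\ref{prop:example} and Theorem~\ref{thm:lower}(1).
\end{proof}

Every refutation schema $\varrho$ satisfies $M\leq|\varrho\ev\alpha|$, since
any variables in an instance can be replaced by constants. So $\pi_2$ obeys
the bound of~\cite[Theorem~8.1]{DLRW} for all choices of $\varrho$ at once.
The number $d$ may depend on $\alpha$, which can happen when defined
predicates contain quantifiers.

\subsection{Cut-Free Proofs}

Atomic cuts are usually regarded as inessential. Their cost depends on
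whether subproofs may be shared. For propositional simulations of resolution
by cut-free proofs with sharing, see Arai~\cite{Arai}.

\begin{theorem}\label{thm:cutfree}
Let a closed skolemized sequent $S$ have a proof of length $N$ with cuts in
$\Sigma_d\cup\Pi_d$, where $d\geq1$. Then $S$ has a cut-free proof with shared
subproofs of length $2_d(O(N))$, and a tree-like cut-free proof of length
$2_{d+1}(O(N))$. For each $d$, both bounds are optimal up to the constant
factor at the top of the tower.
\end{theorem}
\begin{proof}
Make the given proof $\varphi$ regular and take the refutation of
Theorem~\ref{thm:refutation}, of depth at most $D=2_{d-1}(2N)$. For a node
$v$ let $\Gamma_v$ be the set of positive literals on the branch to $v$, and
put $S_v=(\Gamma_v\seq{})\circ S$. At the root, $S_v=S$. The sequent $S_v$
equals that of the leftmost leaf of the subtree at $v$. So it suffices to
prove $S_v$ for the leaves, which we treat from right to left.

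Let the leaf $v$ carry $C\tau$. The antecedent atoms of $C\tau$ lie in
$\Gamma_v$. Each occurrence of an atom $P$ in its succedent comes unchanged
from the succedent of an axiom $P\seq P$ of $\varphi(C)\tau$. The branch to
$v$ goes left at some node with pivot $P$; let $u$ be the right child of that
node. Then $P\in\Gamma_u\subseteq\Gamma_v\cup\{P\}$, and $S_u$ has already
been proved. Replace the axiom by the proof of $S_u$, whose antecedent
occurrence of $P$ takes the role of the antecedent of the axiom. Delete the
descendants of the succedent occurrence, and carry the other formulas of
$S_u$ down as context. This is correct because projections have no
eigenvariables. When all succedent atoms have been treated, contractions and
weakenings give $S_v$.

For each leaf we replace at most $N$ axioms, and each replacement brings at
most $D+2N$ additional formulas. Since $D\geq2N$, a leaf needs $O(ND)$ new
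nodes and at most $N$ uses of earlier proofs. There are at most $2^D$ leaves.
With sharing the length is $O(ND\,2^D)\leq2_d(O(N))$. Without sharing it is
$O(ND\,(N+1)^{2^D})\leq2_{d+1}(O(N))$. Optimality follows from
Proposition~\ref{prop:example} and Theorem~\ref{thm:lower}.
\end{proof}

\section{Open Problems}

The refutation schemata constructed here place a bounded search inside their
numeric functions. They settle existence and size, but they do not display a
mathematical argument as a schema found by hand can. For proof analysis it
would be useful to write the strategies of Section~\ref{sec:upper} directly
as schemata which follow the structure of $\Psi$, and whose correctness can
be checked rule by rule. Our upper and lower bounds differ by a constant
factor at the top of the tower, and we do not know the best constant.
Finally, the theorems assume skolemized end-sequents. It remains to find a
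version of \CERESs\ which accepts strong quantifiers and keeps the same
bounds.

\end{document}
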